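# A Universal Learning Rule That Estimates Softmax Posteriors With a Fixed Number of Filters in Subexponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of posterior probabilities computed by a generalized soft perceptron (GSP) with softmax activation, whose subclasses are never observed. We assume that the inputs lie in the unit ball, the number of filters is fixed, their weights are bounded by $B$, and the model is exact. We prove that a kernel form of the delta rule, with its output fed back as an input, reaches mean absolute error $\varepsilon$ after $\exp((B/\varepsilon)^{o(1)})$ samples. This holds for every input distribution and dimension, with one noisy label per sample. The running time obeys a bound of the same form, multiplied by the dimension. The earlier distribution-free bounds known to us are exponential in $B$. The result also covers networks with one hidden layer of a fixed number of sigmoids and an unknown monotone Lipschitz output function. The estimator is not itself a GSP. The proof shows that the rule is well-formed, in a sense that extends that of Wittner and Denker.**

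***Index Terms*—Distribution-free learning, exponential sum, generalized soft perceptron (GSP), posterior probability estimation, well-formed learning rule.**

## I. Introduction

A NETWORK that can represent posterior probabilities is useful only if some rule can find them from labeled samples. For a single layer of weights, this is done by the delta rule

$$\mathbf w(k+1)=\mathbf w(k)+\rho\,(d-y)\,\mathbf x. \tag{1}$$

Wittner and Denker [20] explained its success by two properties, which they called *well-formed* behavior: the correction never pushes away from a solution, and it keeps pushing while there are errors. Mora-Jiménez and Cid-Sueiro [11] extended this theory to multiclass networks with one filter per class. They left open the case of the general GSP, in which each class has several hidden filters.

The guarantees available for hidden units under arbitrary input distributions are mainly of two kinds.

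First, the units can be approximated by polynomials and learned with a kernel [16]. In this way, Goel and Klivans [6] estimate the posteriors of a network with one hidden layer of sigmoids in polynomial time, provided that the hidden weights have unit norm. For weights of norm $B$, the cost is exponential in $B$. Random search is also exponential [22]. This is a serious restriction, since a classifier that is confident at distance $\gamma$ from its boundary needs $B$ of order $1/\gamma$.

Second, if the labels are *noise-free* and there is a margin, rational approximation [2], [12] gives quasi-polynomial algorithms for a fixed number of threshold units [8], [9]. These algorithms do not estimate probabilities, and their analysis fails with random labels, as explained in Section IV. Recent results that remove the margin [1] or allow arbitrary labels [17] have a cost exponential in a power of the input dimension. Others restrict the input distribution [5].

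This paper removes the exponential dependence on $B$ for posterior estimation. For a softmax GSP with a fixed number $N$ of filters and inputs in the unit ball, we show that error $\varepsilon$ is reached after

$$\exp\exp\left(C\,(\log\log(B/\varepsilon))^{C}\right)=\exp\left((B/\varepsilon)^{o(1)}\right) \tag{2}$$

samples, where $C$ depends only on $N$. The rule is (1), applied to features that depend on both the input and the output. It is an instance of the K29 algorithm of Vovk, Takemura, and Shafer [19]. Our contribution is the proof that it is well-formed for networks with hidden filters.

The result has three limits. The labels must follow the model exactly. The rule does not recover the filters, so we make no claim about gradient descent on the GSP weights. Finally, (2) is slightly larger than quasi-polynomial, and its constants are far from practical.

The paper is organized as follows. Section II states the problem, and Section III reviews the tools. Section IV defines well-formed rules and gives the main result. Section V constructs the required solution vector, and Section VI shows by an example why a fixed feature map is not enough. Section VII concludes. The longer proofs are in the Appendix.

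## II. Problem Statement

### A. Generalized Soft Perceptron

Let $\mathbf x\in\mathbb R^D$, with $\|\mathbf x\|\le1$. A GSP with $N$ filters computes

$$o_j=\mathbf w_j^T\mathbf x+b_j,\qquad \|\mathbf w_j\|+|b_j|\le B,\qquad g_j(\mathbf o)=\frac{e^{o_j}}{\sum_{l=1}^N e^{o_l}}. \tag{3}$$

Each filter belongs to one of $L$ classes. The posterior of a class is the sum of $g_j$ over its filters. We work with a slightly larger family.

*Definition 1) Softmax Posterior:* Function $p$ is a softmax posterior with parameters $(N,B)$ if

$$p(\mathbf x)=\psi\Big(\sum_{j=1}^N a_j\,g_j(\mathbf o)\Big) \tag{4}$$

where $\mathbf o$ satisfies (3), $a_j\in[0,1]$, and $\psi:[0,1]\to[0,1]$ is nondecreasing and $B$-Lipschitz.

A GSP class posterior has $a_j\in\{0,1\}$ and $\psi$ equal to the identity. As a second example, let $\operatorname{sig}(u)=1/(1+e^{-u})$. Then

$$\sum_{i=1}^k\lambda_i\operatorname{sig}(u_i)=\sum_{I\subseteq\{1,\dots,k\}}\Big(\sum_{i\in I}\lambda_i\Big)\frac{\exp\sum_{i\in I}u_i}{\sum_{I'}\exp\sum_{i\in I'}u_i}.$$

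After rescaling, a network with $k$ hidden sigmoids and a monotone Lipschitz output therefore has the form (4), with $N=2^k$.

### B. Learning

At step $k$, the learner receives $\mathbf x^{(k)}$, outputs $y^{(k)}\in[0,1]$, and then observes a label $d^{(k)}\in[0,1]$. The inputs are arbitrary and may depend on the past. We only assume that

$$E\{d^{(k)}\mid \text{past},\ \mathbf x^{(k)}\}=p(\mathbf x^{(k)}) \tag{5}$$

for a fixed softmax posterior $p$. None of its parameters is known to the learner.

### C. Conventions

We take $B\ge30$ and $0<\varepsilon\le1$. The letter $C$ denotes constants that depend only on $N$ and may change from line to line. For $t\ge3$, $\operatorname{qp}(t)$ denotes a quantity of the form $\exp(C(\log t)^C)$. Bounds of this form are preserved by sums, products, and composition.

## III. Fundamentals: A Review on Kernels and Analytic Discs

### A. Delta Rule With Output Feedback

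Let $\Phi(\mathbf x,y)$ be a feature map of the kernel

$$\langle\Phi(\mathbf x,y),\Phi(\mathbf x',y')\rangle=\frac{1+\min\{y,y'\}}{1-\mathbf x^T\mathbf x'/2}. \tag{6}$$

Note that $\|\Phi\|^2\le4$. Start with $\mathbf v(1)=\mathbf 0$, and let $S_k(y)=\langle\mathbf v(k),\Phi(\mathbf x^{(k)},y)\rangle$. The output is chosen as follows [19].

- If $S_k(0)\le0$, then $y^{(k)}=0$.
- Otherwise, if $S_k(1)\ge0$, then $y^{(k)}=1$.
- Otherwise, $y^{(k)}$ is the smallest root of $S_k$.

The weights are then updated by

$$\mathbf v(k+1)=\mathbf v(k)+(d^{(k)}-y^{(k)})\,\Phi(\mathbf x^{(k)},y^{(k)}). \tag{7}$$

The rule has no parameters. Function $S_k$ is piecewise linear, with breakpoints at the earlier outputs. By keeping these sorted, $K$ steps take $O(K^2D)$ real arithmetic operations.

### B. Power Series

Let $Q=[-B,B]^N$. For a real power series $G(\mathbf o)=\sum_\nu G_\nu(\mathbf o/B)^\nu$, define

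$$\|G\|=\sum_\nu|G_\nu|\,2^{|\nu|}. \tag{8}$$

This norm is submultiplicative. On $Q$,

$$|G(\mathbf o)|\le\|G\|,\qquad |G(\mathbf o)-G(\mathbf o')|\le\|G\|\,\|\mathbf o-\mathbf o'\|_\infty/B. \tag{9}$$

The input factor of (6), taken from [16], has features $2^{-m/2}\mathbf x^{\otimes m}$, $m\ge0$. Hence, a product of $m$ of the functions $o_j/B$ has kernel norm at most $2^{m/2}$. The output factor has squared norm $\chi(0)^2+\int_0^1\chi'^2$. Therefore, for Lipschitz $\chi$, we have $G(\mathbf o(\mathbf x))\chi(y)=\langle\mathbf v,\Phi(\mathbf x,y)\rangle$ for some $\mathbf v$ with

$$\|\mathbf v\|\le\|G\|\Big(\chi(0)^2+\int_0^1\chi'^2\Big)^{1/2}. \tag{10}$$

### C. Analytic Discs

Let $\mathcal B\subset\mathbb C^N$ be the open ball of radius $\rho$ centered at the origin. An *analytic disc* in $\mathcal B$ is a map $h$ from the closed unit disc to $\mathcal B$ that is holomorphic on a neighborhood of it. We use two classical results.

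*Fact 1 (Poletsky [14]):* If $\varphi$ is bounded and upper semicontinuous on $\mathcal B$, then

$$u(\mathbf z)=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\varphi(h(e^{i\theta}))\,d\theta:\ h\text{ an analytic disc in }\mathcal B,\ h(0)=\mathbf z\Big\}$$

is plurisubharmonic.

*Fact 2 (Ohsawa and Takegoshi [13]):* If $u$ is plurisubharmonic on $\mathcal B$ and $u(\mathbf z_0)>-\infty$, there is a holomorphic $F$ on $\mathcal B$ with

$$F(\mathbf z_0)=1,\qquad \int_{\mathcal B}|F|^2e^{-u}\le C\rho^{2N}e^{-u(\mathbf z_0)}.$$

Our use of Fact 2 to replace a plurisubharmonic function by holomorphic ones follows Demailly [4].

The *path* of a disc is $\mathbf Z=h(\xi)$, where $\xi$ is planar Brownian motion started at $0$ and stopped on the unit circle. The following properties are standard [15]. If $F$ is holomorphic, $F(\mathbf Z)$ is a time-changed planar Brownian motion. If it starts away from zero, $\log|F(\mathbf Z)|$ is a local martingale. A local martingale that starts at $a$ and stays above $-b$, with $b\ge0$, reaches a level $M>0$ with probability at most

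$$(a+b)/M. \tag{11}$$

## IV. Well-Formed Learning Rules

The expected correction in (7) is $(p-y)\Phi$. We ask that it point towards a fixed solution vector.

*Definition 2) Well-Formed Rule:* Rule (7) is $(\varepsilon,\Lambda)$-well-formed for $p$ if there is $\mathbf v^*$, with $\|\mathbf v^*\|\le\Lambda$, such that

$$(p(\mathbf x)-y)\,\langle\mathbf v^*,\Phi(\mathbf x,y)\rangle\ge|p(\mathbf x)-y|-\varepsilon \tag{12}$$

for all $\|\mathbf x\|\le1$ and $y\in[0,1]$.

Up to the tolerance $\varepsilon$, (12) contains both pushing conditions of [11] and [20], with the estimation error in place of the misclassification. The next theorem is the usual analysis of K29 [18].

*Theorem 1:* If (5) holds and the rule is $(\varepsilon,\Lambda)$-well-formed for $p$, then

$$\frac1K\sum_{k=1}^K E\,|y^{(k)}-p(\mathbf x^{(k)})|\le\varepsilon+\frac{3\Lambda}{\sqrt K}.$$

*Proof:* Write $p_k=p(\mathbf x^{(k)})$ and $\Phi_k=\Phi(\mathbf x^{(k)},y^{(k)})$. The choice of output gives $(d^{(k)}-y^{(k)})S_k(y^{(k)})\le0$, so $\|\mathbf v(K+1)\|^2\le4K$. The vectors $(d^{(k)}-p_k)\Phi_k$ are martingale differences with second moment at most $1$. Hence,

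$$E\,\Big\|\sum_{k}(p_k-y^{(k)})\Phi_k\Big\|\le3\sqrt K.$$

Take the inner product with $\mathbf v^*$ and apply (12). ■

A natural candidate for $\mathbf v^*$ comes from a rational approximation $P/q$ of $p$, with $q\ge1$ and error $\eta$. The function $P-yq$ has the sign of $p-y$ unless $|p-y|\le\eta$. On that thin set, however, $(p-y)(P-yq)$ can be as low as $-\eta^2q/4$. In the low-degree approximations, $q$ takes values much larger than $\eta^{-2}$. Thus, samples that are almost perfectly estimated may cancel the push of those that are not. With random labels, no margin excludes such samples.

The following theorem removes this difficulty.

*Theorem 2:* Let $c_1,\dots,c_N\in\{-1,1\}$, and

$$f(\mathbf o)=\frac{\sum_jc_je^{o_j}}{\sum_je^{o_j}}.$$

For every $t\ge\log B$, there is a power series $G$ with $\log\|G\|\le\operatorname{qp}(t)$ such that

$$fG\ge|f|-e^{-t}\quad\text{on }Q. \tag{13}$$

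*Proof:* See Section V. ■

We can now state the main result.

*Theorem 3:* For every $N$ there is a constant $C$ with the following property. Let the inputs lie in the unit ball of $\mathbb R^D$, and let the labels satisfy (5) for a softmax posterior with parameters $(N,B)$. Then rule (7) satisfies

$$\frac1K\sum_{k=1}^K E\,|y^{(k)}-p(\mathbf x^{(k)})|\le\varepsilon\quad\text{for all }K\ge\exp\exp\left(C(\log\log(B/\varepsilon))^C\right). \tag{14}$$

*Proof:* Let $t=\max\{\log(10B/\varepsilon),t_0\}$, where $t_0$ depends only on $N$. We use Theorem 2 with $B$ replaced by $e^t$. Let $\Lambda=\exp(\operatorname{qp}(t))$ be its bound on $\|G\|$, and let $M=\lceil\Lambda e^t\rceil$. For $t_0$ large enough,

$$B+\log M\le e^t. \tag{15}$$

For each $i=0,\dots,M$, we construct a function $G_i(\mathbf x)$, given by a power series of norm at most $\Lambda$, such that

$$(p-y)G_i\ge|p-y|-\varepsilon/2\quad\text{whenever }|y-i/M|\le1/M. \tag{16}$$

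If $i/M$ is outside the range of $\psi$, then $p-i/M$ has constant sign, and we take $G_i$ equal to that sign.

Otherwise, choose $a$ with $\psi(a)=i/M$. Let $c_j$ be the sign of $a_j-a$, with $c_j=1$ in case of equality, and put

$$m_j=\max\{|a_j-a|,1/M\},\qquad o'_j=o_j+\log m_j.$$

By (15), the filters $o'_j$ satisfy (3) with bound $e^t$. The sum $\sum_j(a_j-a)g_j$ differs by at most $1/M$ from

$$\sum_jc_jm_jg_j=\Big(\sum_jm_jg_j\Big)f(\mathbf o').$$

Since $\psi$ is nondecreasing and $B$-Lipschitz, we obtain

$$p-y=\lambda f(\mathbf o')+\eta,\qquad 0\le\lambda\le B,\qquad |\eta|\le(B+1)/M,$$

where $\lambda$ and $\eta$ depend on the point. Take $G_i=G(\mathbf o')$, with $G$ from Theorem 2. Then

$$(p-y)G_i\ge|p-y|-Be^{-t}-|\eta|(\Lambda+1)\ge|p-y|-5Be^{-t},$$

which gives (16).

Let $\chi_i(y)=\max\{0,1-|My-i|\}$. These functions sum to one on $[0,1]$, so $\sum_i\chi_i(y)G_i(\mathbf x)$ satisfies (12) with tolerance $\varepsilon/2$. By (10), its norm is at most

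$$(M+1)\sqrt{1+2M}\,\Lambda\le\exp(\operatorname{qp}(t)).$$

Theorem 1 completes the proof. ■

For independent samples from any distribution, freeze the weights at a step chosen uniformly from $1,\dots,K$. By (14), the resulting estimator has mean absolute error at most $\varepsilon$ on a new sample. For a GSP with $L$ classes, run one copy of the rule per class. The winner-take-all decision then has an expected error rate within $L\varepsilon$ of the Bayes error.

## V. Construction of the Solution Vector

We multiply a polynomial that has the sign of $f$ by a power of a function that is small wherever this sign is unreliable. The second factor can be kept large only at points where no partial sum of exponentials nearly vanishes. The remaining points are handled by induction.

*Definition 3) Regular Points:* For nonempty $\alpha\subseteq\{1,\dots,N\}$, let

$$f_\alpha(\mathbf o)=\frac{\sum_{j\in\alpha}c_je^{o_j}}{\sum_{j\in\alpha}e^{o_j}}.$$

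A family $\mathcal U$ of nonempty sets is *hereditary* if it contains all nonempty subsets of its members. Its set of regular points at level $t$ is

$$X_{\mathcal U}(t)=\{\mathbf o\in Q:\ |f_\alpha(\mathbf o)|\ge e^{-t}\text{ for all }\alpha\in\mathcal U\}.$$

The first factor is obtained by the method of [2] and [8].

*Lemma 1:* For every nonempty $\gamma$ and $R\ge\log B$, there is a polynomial $S$ with $\log\|S\|\le CR^3$ such that $S\operatorname{sign}f_\gamma\ge1$ at all points of $Q$ where $|f_\gamma|\ge e^{-R}$.

*Proof:* See the Appendix. ■

The second factor is the new ingredient.

*Lemma 2:* For every hereditary $\mathcal U$ and $t\ge\log B$, there are a number $R$, with $t\le R\le\operatorname{qp}(t)$, and a power series $H$, with $\log\|H\|\le\operatorname{qp}(t)$, such that

$$H\ge0\text{ on }Q,\qquad H\ge1\text{ on }X_{\mathcal U}(t),\qquad H\le\tfrac12\text{ on }Q\setminus X_{\mathcal U}(R).$$

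*Proof:* See the Appendix. ■

The exponential sums themselves cannot be used to build $H$, since their norms are exponential in $B$. Instead, Facts 1 and 2 reduce Lemma 2 to a hitting probability.

*Definition 4) Spread and Depth:* For $\mathbf z\in\mathbb C^N$, let $\mathbf z_\alpha\in\mathbb C^\alpha$ be the restriction of $\mathbf z$ to $\alpha$, with its mean subtracted from each component. Define

$$\phi_\alpha(\mathbf z)=\sum_{j\in\alpha}c_je^{(\mathbf z_\alpha)_j},\qquad r_\alpha(\mathbf z)=\|\mathbf z_\alpha\|,\qquad \Delta_\alpha(\mathbf z)=-\log|\phi_\alpha(\mathbf z)|.$$

We call $r_\alpha$ the *spread* and $\Delta_\alpha$ the *depth*. The open set of points with small spread and much larger depth is

$$\mathcal E_\alpha(s,A)=\{\mathbf z:\ r_\alpha(\mathbf z)<s,\ \Delta_\alpha(\mathbf z)>e^As\}.$$

Note that

$$r_\beta\le r_\alpha\ \text{ for }\beta\subseteq\alpha,\qquad \Delta_\alpha\ge-r_\alpha-\log N. \tag{17}$$

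*Theorem 4:* For every $0<\eta\le1/3$, there is $A$, with $0\le A\le C(\log(1/\eta))^C$, with the following property. Let $\alpha$ be nonempty, $s\ge N$, and $\rho\ge1$. Let $h$ be an analytic disc in the ball of radius $\rho$ such that $\Delta_\beta(h(0))\le s$ for all nonempty $\beta\subseteq\alpha$. Then its path satisfies

$$P\{\mathbf Z\text{ meets }\mathcal E_\alpha(s,A)\}\le\eta\,(1+\log\rho). \tag{18}$$

*Proof:* See the Appendix. ■

The radius enters (18) only through its logarithm, and this is the source of the improvement in $B$. The theorem is related to Borel's lemma on vanishing sums of exponentials [3]. For three terms, it is also related to the transience theorem of Lyons and McKean [10]. Neither result is used.

*Proof of Theorem 2:* We show that, for every hereditary $\mathcal U$ and every $t\ge\log B$, there is $G$ with $\log\|G\|\le\operatorname{qp}(t)$ and

$$fG\ge-e^{-t}\text{ on }Q,\qquad fG\ge|f|-e^{-t}\text{ on }X_{\mathcal U}(t). \tag{19}$$

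The empty family gives (13). We use downward induction on the size of $\mathcal U$.

Start with the set $\{1,\dots,N\}$. While the remaining set is nonempty and not in $\mathcal U$, remove from it a minimal nonempty subset that is not in $\mathcal U$. This gives a partition into $\alpha_1,\dots,\alpha_k$ and a remainder $\gamma$, which is empty or belongs to $\mathcal U$. Each family $\mathcal U_i=\mathcal U\cup\{\alpha_i\}$ is hereditary and larger than $\mathcal U$. For the family of all nonempty sets we have $k=0$, so the argument below also starts the induction.

Take $R$ and $H$ from Lemma 2. If $\gamma$ is empty, put $G_0=0$. Otherwise, take $S$ from Lemma 1 and put $G_0=SH^m$, where $m$ is the least positive integer with $2^{-m}\|S\|\le e^{-t}/2$. Define

$$\Lambda=1+\|G_0\|,\qquad t'=\max\{R,\ t+\log((2N+2)\Lambda)\},\qquad \eta=\Lambda e^{-t'}.$$

Then $t'\le\operatorname{qp}(t)$ and $(N+1)\eta\le e^{-t}/2$. Let $G_i$ satisfy (19) for $\mathcal U_i$ at level $t'$, and put

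$$G=G_0+\Lambda\sum_{i=1}^kG_i.$$

This series has the required norm, and $\Lambda fG_i\ge-\eta$ on $Q$. For a point $\mathbf o\in Q$, there are four cases.

1) If $\mathbf o\notin X_{\mathcal U}(R)$, then $|G_0|\le e^{-t}/2$, so $fG\ge-e^{-t}$. Nothing else is required at this point.

In the remaining cases, $\mathbf o\in X_{\mathcal U}(R)$.

2) If $|f_{\alpha_i}|\ge e^{-t'}$ for some $i$, then $\mathbf o\in X_{\mathcal U_i}(t')$, and
$$fG\ge-\|G_0\|\,|f|+\Lambda|f|-N\eta=|f|-N\eta.$$

3) If $|f|\le e^{-t'}$, then $fG_0\ge|f|-\Lambda|f|$, so $fG\ge|f|-(N+1)\eta$.

4) Otherwise, $|f|>e^{-t'}>|f_{\alpha_i}|$ for all $i$. Now, $f$ is a convex combination of the functions attached to the blocks of the partition. Hence, $\gamma$ is nonempty and $f_\gamma$ has the sign of $f$. By Lemma 1, $fG\ge|f|H^m-N\eta$.

In every case, (19) holds. The induction has at most $2^N$ levels, so the constants depend only on $N$. ■

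## VI. Example

We illustrate the role of the feedback by a standard orthogonality argument; see [21] for results of this kind. Consider the posteriors

$$p=\tfrac14+\tfrac12\operatorname{sig}(o),\qquad o=\mathbf w^T\mathbf x+b. \tag{20}$$

They are computed by a GSP with two filters per class: $o+\log3$ and $0$ for the first class, and $o$ and $\log3$ for the second.

Let $\Psi(\mathbf x)$ be any fixed feature map with $\|\Psi\|\le1$. Suppose that every posterior (20) with weights of order $D\log D$ is uniformly within $\varepsilon$ of some $\operatorname{sig}(\langle\mathbf v,\Psi\rangle)$ with $\|\mathbf v\|\le\Lambda$. Take $\varepsilon$ to be a small constant times $1/D$.

Let $\sqrt D\,\mathbf x$ be uniform on $\{-1,1\}^D$. The parity $\pi_I$ of a set $I$ of these signs is a sum of at most $D+1$ terms $\pm\operatorname{sign}(u-\theta)$, where $u=\sqrt D\sum_{i\in I}x_i$ and $|u-\theta|\ge1$. Choosing $o=(u-\theta)\log(1/\varepsilon)$ shows that each term is within $O(\varepsilon)$ of some $\langle\mathbf v,\Psi\rangle/\log3$. Summing the terms gives $\|E\{\pi_I\Psi\}\|\ge1/((2D+2)\Lambda)$.

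By Parseval's identity, $\sum_I\|E\{\pi_I\Psi\}\|^2\le1$. Therefore,

$$\Lambda\ge2^{D/2}/(2D+2).$$

For the same posteriors and the same $\varepsilon$, rule (7) is well-formed with a solution vector of norm $\exp(D^{o(1)})$.

## VII. Conclusion

The well-formed property extends to softmax networks with a fixed number of hidden filters, once the features may depend on the output. When the model is exact and the inputs are bounded, one parameter-free rule estimates the posteriors in time subexponential in $B/\varepsilon$, for every input distribution. It needs no knowledge of the number of filters or of the monotone output function. For a single unit, efficient learning with an unknown output function was already known [7].

Two questions remain open. The first is whether $A=O(\log(1/\eta))$ suffices in Theorem 4. This would make (2) quasi-polynomial, like the noise-free bounds of [8] and [9]. The second is whether the result survives a small error in the model. Our proof tolerates only errors below the inverse norm of the solution vector.

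## APPENDIX

### A. Proof of Lemma 1

We first approximate the logistic function on $|u|\le2B$. With $\lambda_k=(2k+1)\pi$,

$$\operatorname{sig}(u)=\frac12+\sum_{k\ge0}\frac{2u}{u^2+\lambda_k^2}.$$

Let $J=\lceil CR\rceil$. Discarding the terms with $\lambda_k\ge2^J$ causes an error of at most $CB2^{-J}$. For $2^{i-1}\le\lambda_k<2^i$, write

$$\frac1{u^2+\lambda_k^2}=\sum_{m\ge0}\frac{(4^i-\lambda_k^2)^m}{(u^2+4^i)^{m+1}}$$

and keep the terms with $m<J$. The relative error is at most $(3/4)^J$.

We obtain an approximation $P/q$, with

$$q(u)=\prod_{i=1}^J(u^2+4^i)^J\ge1.$$

Its error is at most $e^{-R}/C'$, where $C'$ can be made as large as we wish. After substituting $u=o_j-o_l$, both $P$ and $q$ have norm at most $\exp(CR^3)$.

Now consider

$$F=\sum_{j,l\in\gamma}c_l\operatorname{sig}(o_l-o_j)\prod_{k\in\gamma\setminus\{l\}}\operatorname{sig}(o_j-o_k).$$

Since $\operatorname{sig}(u)=e^u\operatorname{sig}(-u)$,

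$$F=f_\gamma\sum_{j\in\gamma}\Big(\prod_{k\in\gamma}\operatorname{sig}(o_j-o_k)\Big)\Big(\sum_{l\in\gamma}e^{o_l-o_j}\Big).$$

The factor multiplying $f_\gamma$ is at least $2^{-N}$, as is seen by taking the largest $o_j$.

Replace each logistic function in the definition of $F$ by $P/q$. For $C'$ large, this changes $F$ by at most $2^{-N-1}e^{-R}$. Multiplying the result by $2^{N+1}e^R\prod_{j,k\in\gamma}q(o_j-o_k)$ gives $S$. ■

### B. Proof of Theorem 4

We use induction on $|\alpha|$. If $|\alpha|=1$, then $\Delta_\alpha=0$ and $\mathcal E_\alpha$ is empty. Let $|\alpha|\ge2$, and let $A'$ be a value that works for smaller sets at a tolerance $\eta'$. Put $r=se^\ell$. The tolerance $\eta'$ and the integer $\ell$ are chosen at the end.

A path that remains in a bounded region is unlikely to gain a large depth, by (11). The difficulty is a path that arrives from far away with its depth already large. We will show that such a path must keep changing direction, and that this pushes it outwards.

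*1) Excursions:* Call *forbidden* the sets $\mathcal E_\beta(se^i,A')$, where $\beta$ is a nonempty proper subset of $\alpha$ and $1\le i\le\ell+1$. By induction, the path meets one of them with probability at most

$$2^N(\ell+1)\,\eta'\,(1+\log\rho). \tag{21}$$

An *excursion* begins when $r_\alpha(\mathbf Z)\le r$ and ends at the next time that $r_\alpha(\mathbf Z)=er$. The process $\log^+r_\alpha(\mathbf Z)$ is a submartingale bounded by $\log\rho$. By the upcrossing inequality, the expected number of excursions is at most $1+\log\rho$.

Suppose that $\Delta_\alpha\le s$ at some time in an excursion. By (11) and (17), the conditional probability of then reaching depth $e^As$ in the same excursion is at most

$$\frac{s+er+\log N}{e^As}\le5e^{\ell-A}. \tag{22}$$

This covers an excursion that begins at time zero. Every other excursion begins with $r_\alpha=r$. In such an excursion, we *kill* the path as soon as one of the following happens:

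- the depth $\Delta_\alpha$ is at most $0$;
- the path enters a forbidden set;
- the excursion or the Brownian motion ends.

It remains to bound the probability that the path reaches $r_\alpha<s$ alive.

*2) Directions:* Let $\mathbf w^0\in\mathbb C^\alpha$ be a unit vector whose components sum to zero. Choose $j$ maximizing $|w^0_j|$, and put

$$m=|w^0_j|,\qquad \omega=\overline{w^0_j}/m,\qquad \beta=\{l\in\alpha:\ w^0_l=w^0_j\}.$$

The set $\beta$ is a proper subset of $\alpha$. There is $\gamma\in(0,m]$ with

$$\operatorname{Re}(\omega w^0_l)\le m-\gamma\quad\text{for all }l\in\alpha\setminus\beta. \tag{23}$$

Let $p_1>0$ be the probability that planar Brownian motion, started on the unit circle, meets every ray from the origin before leaving $\{1/2<|\zeta|<2\}$. Put $\delta=p_1\gamma/100$.

By compactness, finitely many of the balls with centers $\mathbf w^0$ and radii $\delta(\mathbf w^0)$ cover all unit vectors with zero sum. Fix such a cover. Its values of $\gamma$ and $\delta$ are bounded below in terms of $N$.

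*3) One Step:* Let $\Lambda=A'+C$, with $C$ large. Consider a stopping time at which the path is alive and $r_0=r_\alpha(\mathbf Z)\ge e^{2\Lambda}s$. All probabilities in this part are conditional on the past.

Let $\mathbf w=\mathbf Z_\alpha/r_0$ at this time. Take $\mathbf w^0,\beta,\omega,\gamma,\delta$ from a ball of the cover that contains $\mathbf w$. Since the path is outside the forbidden sets, initially

$$\Delta_\beta\le e^{A'+1}r_0. \tag{24}$$

From now on, write $\mathbf Z_\alpha=\zeta\mathbf w+\mathbf Z^\perp$, with $\mathbf Z^\perp$ Hermitian orthogonal to $\mathbf w$. Thus, $\zeta$ is a linear function of $\mathbf Z$ and starts at $r_0$.

The step is *interrupted*, and ends at once, if the path is killed or if $\|\mathbf Z^\perp\|=\delta|\zeta|$. Until then,

$$\|\mathbf Z_\alpha-\zeta\mathbf w^0\|\le2\delta|\zeta|,\qquad r_\beta\le2\delta|\zeta|. \tag{25}$$

The first phase of the step lasts until $\Delta_\beta\le\delta|\zeta|$ or $|\zeta|=r_0e^{\pm(\Lambda-1)}$. In the second case, the step ends. In the first case, let $r_1$ be the current value of $|\zeta|$, and run a second phase until $|\zeta|$ equals $r_1/2$ or $2r_1$. Throughout the step,

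$$|\log(r_\alpha/r_0)|\le\Lambda,\qquad |\zeta|\ge e^\Lambda. \tag{26}$$

We claim that

$$P\{\text{the step is interrupted}\}\ge3p_1/16. \tag{27}$$

In the first phase, $\log|\zeta|$ is a bounded martingale. It therefore ends at its lower limit with probability at most $1/2$. If this phase has positive length, $\Delta_\beta$ is positive during it. To end at the upper limit, $\Delta_\beta$ must reach $\delta r_0e^{\Lambda-1}$. By (11) and (24), this has probability at most $e^{A'+2-\Lambda}/\delta\le1/8$. Thus, with probability at least $3/8$, the step is interrupted or enters its second phase.

In the second phase, $\Delta_\beta$ starts at a value at most $\delta r_1$. By (17), (25), and (26), it stays above $-5\delta r_1$. It therefore reaches $\gamma r_1/8$ with probability at most

$$48\delta/\gamma\le p_1/2.$$

Suppose that it does not, and that $\zeta$ meets the ray with direction $\omega$. At that time, $\Delta_\beta\le\gamma|\zeta|/4$. Let $\mu$ be the mean of the components of $\mathbf Z_\alpha$ in $\beta$, so that

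$$\phi_\alpha=e^\mu\phi_\beta+\sum_{l\in\alpha\setminus\beta}c_le^{(\mathbf Z_\alpha)_l}.$$

By (23) and (25), and since $2\delta\le\gamma/8$,

$$|\phi_\alpha|\ge e^{(m-3\gamma/8)|\zeta|}-Ne^{(m-7\gamma/8)|\zeta|}\ge1.$$

The last inequality follows from (26). Hence, $\Delta_\alpha\le0$ and the path is killed.

An uninterrupted second phase therefore requires that $\Delta_\beta$ reach $\gamma r_1/8$, or that $\zeta$ leave the annulus without meeting the ray. Since $\zeta$ is a time-changed Brownian motion, the latter has probability at most $1-p_1$. So the second phase is interrupted with probability at least $p_1/2$, and (27) follows.

*4) Outward Drift:* Let $Y$ be the increment of $\log r_\alpha$ over the step. We have

$$\log r_\alpha=\log|\zeta|+\tfrac12\log\left(1+\|\mathbf Z^\perp\|^2/|\zeta|^2\right).$$

The first term is a bounded martingale. The second starts at zero and is nonnegative. It equals $\frac12\log(1+\delta^2)$ if the step is interrupted with the path alive. By (27), there is $\kappa\in(0,1/2]$, depending only on $N$, with

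$$EY\ge0,\qquad EY+P\{\text{killed}\}\ge\kappa.$$

Put $\theta=\kappa/\Lambda^2$, so that $|\theta Y|\le1/2$. Then

$$E\{e^{-\theta Y}\mathbf 1_{\text{alive}}\}\le1-\theta EY+\theta^2\Lambda^2-\tfrac12P\{\text{killed}\}\le1. \tag{28}$$

Starting from $r_\alpha=r$, repeat steps until the path is killed or a step ends with $r_\alpha<e^{2\Lambda}s$. There are finitely many steps almost surely. Indeed, the path is continuous on a finite time interval, and it moves by at least a fixed distance during every step that it survives.

By (28), $r_\alpha^{-\theta}\mathbf 1_{\text{alive}}$ is a nonnegative supermartingale along the ends of the steps. By (26), a path that reaches $r_\alpha<s$ alive must first end a step alive with $r_\alpha<e^{2\Lambda}s$. This has probability at most

$$e^{-\theta(\ell-2\Lambda)}. \tag{29}$$

*5) Choice of Parameters:* Take

$$\eta'=(\eta/C_1)^2,\qquad \ell=\lceil2\Lambda+\theta^{-1}\log(4/\eta)\rceil,\qquad A=\ell+\log(20/\eta),$$

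where $C_1\ge2$. Then (22) and (29) are each at most $\eta/4$.

Moreover, $\ell\le C(\log(1/\eta'))^C$, with $C$ independent of $C_1$. Hence, for $C_1$ large enough,

$$2^N(\ell+1)\eta'\le C\sqrt{\eta'}\le\eta/2.$$

Summing (22) and (29) over the excursions, and adding (21), gives (18). The value of $A$ has the stated form. ■

### C. Proof of Lemma 2

Let $\mathcal B$ have radius $\rho=8NB$. Take $A$ from Theorem 4, with

$$1/\eta=4N^22^N(1+\log\rho)\le Ct.$$

Put $s_0=t$, $s_{i+1}=8Ne^As_i$, and $R=s_N$. Then $R\le\operatorname{qp}(t)$. Define the open set

$$\mathcal E=\bigcup_{\beta\in\mathcal U}\ \bigcup_{i=0}^{N-1}\mathcal E_\beta(2Ns_i,A).$$

*1) Irregular Points:* We show that $\mathcal E$ contains the complex ball of radius $e^{-R}$ around every $\mathbf o\in Q\setminus X_{\mathcal U}(R)$.

Choose $\alpha\in\mathcal U$ with $|f_\alpha(\mathbf o)|<e^{-R}$, and let $o^*=\max_{j\in\alpha}o_j$. At most $N-1$ of the gaps $o^*-o_j$, $j\in\alpha$, are nonzero. Hence, some interval $(s_i,s_{i+1}]$ with $i<N$ contains none of them. Let

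$$\beta=\{j\in\alpha:\ o^*-o_j\le s_i\}\in\mathcal U.$$

If $\|\mathbf z-\mathbf o\|\le e^{-R}$, then

$$\Big|\sum_{j\in\beta}c_je^{z_j-o^*}\Big|\le Ne^{-R}+Ne^{-s_{i+1}}+2Ne^{-R}\le4Ne^{-s_{i+1}}.$$

The three terms bound, in order, the sum over $\alpha$ at $\mathbf o$, the omitted indices, and the change from $\mathbf o$ to $\mathbf z$. The mean of $\operatorname{Re}z_j$ over $\beta$ is at least $o^*-s_i-1$. Therefore,

$$\Delta_\beta(\mathbf z)\ge s_{i+1}-s_i-1-\log(4N)>2Ne^As_i.$$

Also, $r_\beta(\mathbf z)\le\sqrt N\,s_i+1<2Ns_i$. Thus, $\mathbf z\in\mathcal E$.

*2) One Regular Point:* Apply Fact 1 to $\varphi=-\mathbf 1_{\mathcal E}$. This gives a plurisubharmonic $u$ with $-1\le u\le0$ on $\mathcal B$ and $u=-1$ on $\mathcal E\cap\mathcal B$.

Let $\mathbf z_0\in X_{\mathcal U}(t)$. At real points, $|\phi_\beta|\ge|f_\beta|$, so $\Delta_\beta(\mathbf z_0)\le t$ for all $\beta\in\mathcal U$. Since $\mathcal U$ is hereditary, Theorem 4 applies to each of the at most $N2^N$ sets that form $\mathcal E$. Brownian motion leaves the unit disc at a uniform point, so

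$$u(\mathbf z_0)\ge-1/(4N).$$

Apply Fact 2 to $mu$, where $m>0$ is chosen below. We obtain $F$ with $F(\mathbf z_0)=1$ and

$$\int_{\mathcal B}|F|^2e^{-mu}\le CB^{2N}e^{m/(4N)}.$$

The function $H_{\mathbf z_0}(\mathbf z)=F(\mathbf z)\overline{F(\bar{\mathbf z})}$ has real Taylor coefficients and equals $|F|^2$ at real points.

The mean value inequality on balls of radius $B$ gives $|F|^2\le Ce^{m/(4N)}$ on the polydisc $\{|z_j|\le4B\}$. By Cauchy's estimates,

$$\|H_{\mathbf z_0}\|\le\Lambda,\qquad \Lambda=Ce^{m/(4N)}. \tag{30}$$

The same inequality on the balls of part 1, where $u=-1$, together with $B\le e^R$, gives

$$H_{\mathbf z_0}\le Ce^{4NR}e^{m/(4N)-m}\quad\text{on }Q\setminus X_{\mathcal U}(R). \tag{31}$$

*3) All Regular Points:* By (9) and (30), $H_{\mathbf z_0}\ge1/2$ at the points of $Q$ within distance $B/(2\Lambda)$ of $\mathbf z_0$ in the maximum norm.

Divide $Q$ into at most $(5\Lambda)^N$ cubes with side at most $B/(2\Lambda)$. Choose one point $\mathbf z_0\in X_{\mathcal U}(t)$ in each cube that contains such a point, and put

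$$H=2\sum_{\mathbf z_0}H_{\mathbf z_0}.$$

Then $H\ge0$ on $Q$ and $H\ge1$ on $X_{\mathcal U}(t)$. By (31),

$$H\le Ce^{4NR-m/2}\quad\text{on }Q\setminus X_{\mathcal U}(R).$$

This is at most $1/2$ for $m=CR$, with $C$ large enough. Finally, $\log\|H\|\le CR\le\operatorname{qp}(t)$. ■

## REFERENCES

[1] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

[2] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[3] É. Borel, "Sur les zéros des fonctions entières," *Acta Math.*, vol. 20, 1897.

[4] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

[5] I. Diakonikolas, D. M. Kane, and M. Ma, "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961, 2026.

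[6] S. Goel and A. Klivans, "Learning neural networks with two nonlinear layers in polynomial time," in *Proc. Conf. Learning Theory*, 2019.

[7] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *Advances in Neural Information Processing Systems*, 2011.

[8] A. Klivans, R. O'Donnell, and R. A. Servedio, "Learning intersections and thresholds of halfspaces," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[9] A. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[10] T. J. Lyons and H. P. McKean, "Winding of the plane Brownian motion," *Adv. Math.*, vol. 51, 1984.

[11] I. Mora-Jiménez and J. Cid-Sueiro, "A universal learning rule that minimizes well-formed cost functions," *IEEE Trans. Neural Netw.*, vol. 16, no. 4, 2005.

[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

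[13] T. Ohsawa and K. Takegoshi, "On the extension of $L^2$ holomorphic functions," *Math. Z.*, vol. 195, 1987.

[14] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proc. Sympos. Pure Math.*, vol. 52, part 1, 1991.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin, Germany: Springer, 1999.

[16] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Comput.*, vol. 40, 2011.

[17] "Subexponential-time agnostic learning of halfspace compositions," arXiv:2612.42369.

[18] V. Vovk, "Non-asymptotic calibration and resolution," *Theor. Comput. Sci.*, vol. 387, 2007.

[19] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. Int. Workshop Artificial Intelligence and Statistics*, 2005.

[20] B. S. Wittner and J. S. Denker, "Strategies for teaching layered networks classification tasks," in *Neural Information Processing Systems*, 1988, pp. 850–859.

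[21] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," in *Advances in Neural Information Processing Systems*, 2019.

[22] Y. Zhang, J. D. Lee, M. J. Wainwright, and M. I. Jordan, "Learning halfspaces and neural networks with random initialization," arXiv:1511.07948, 2015.
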